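\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\title{A Simple Proof of Linear-Time Simplex Iterations for Dynamic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear-Time Simplex Iterations}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
When an optimal transport instance changes slightly, the old plan can be repaired by network simplex iterations. Xu and Ding proved that one iteration on $n$ nodes, including the search for the smallest adjusted cost, takes expected $O(n)$ time. An earlier method of Eppstein achieves this bound deterministically. Both proofs maintain a nested hierarchy while the basis tree is cut and linked. We give a short, self-contained proof that needs no such hierarchy. We list the nodes and, for each power of two $r$, divide the list into blocks of length about $r$, with no relation required between different scales. For each pair of blocks we store an edge that is at least as good as every edge between them, but whose endpoints may lie slightly outside them. A pivot then replaces a constant number of blocks at each scale. The method is deterministic and uses $O(n^2)$ space. It finds the entering variable in $O(1)$ time and completes the iteration in $O(n)$ time, both in the worst case.
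\end{abstract}

\section{Introduction}

The discrete \emph{optimal transport (OT)} problem asks for the cheapest way to move mass from a set $A$ of supply nodes to a set $B$ of demand nodes. Write $V=A\cup B$ and $n=|V|$. In the dynamic version, points are moved, reweighted, inserted or deleted, and one hopes to restore optimality with a few simplex iterations. The obstacle is that one iteration can change $\Theta(n^2)$ adjusted costs, and the next iteration needs the smallest of them.

The main theorem of Xu and Ding~\cite[Theorem~1]{xu2023} states that an iteration can nevertheless be carried out in expected $O(n)$ time. Their structure occupies $O(n^2)$ space with high probability and reports the entering variable in expected $O(1)$ time. We prove all three bounds in the worst case (Theorem~\ref{thm:main}). The proof uses only arrays and depth-first search, and it cites no result on data structures.

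\subsection{Related Works}

\textbf{Fast Simplex Iterations.}
Xu and Ding~\cite{xu2023} store the adjusted costs in a two-dimensional skip list over an Euler tour of the basis tree. They need lazy propagation, procedures that cut and relink rows and columns on all levels, and several probabilistic estimates.

The time bound also follows from earlier work of Eppstein~\cite{eppstein2000}, who obtained $O(\sqrt m)$ worst-case time per pivot on networks with $m$ edges. His result is stronger on sparse networks, which we do not treat. It rests on the tree clustering of Frederickson~\cite{frederickson1985,frederickson1997}. That technique reduces the tree to degree three and maintains a nested hierarchy of connected clusters, whose repairs propagate from level to level.

Thus neither the bound nor its deterministic form is new, and our contribution is the proof. From these works we take the idea of keeping one table of best edges per scale, so that the update costs form a geometric series.

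\textbf{Euler Tours and Blocks.}
Representing a dynamic tree by a tour is due to Henzinger and King~\cite{henzinger1999}, and Tarjan~\cite{tarjan1997} applied tours to the network simplex method. Preorder lists of the basis tree are also standard~\cite[Chapter~11]{ahuja1993}. Lemma~\ref{lem:tour} is a version of these techniques. Kejlberg-Rasmussen et al.~\cite{kejlberg2016} and Kopelowitz et al.~\cite{kopelowitz2018} divide a tour into chunks and index a table by reusable chunk names, as we do. The latter aggregate minima in a 2--3 tree, at a cost of $O(J\log J)$ per split or join of a list of $J$ chunks, which would lose a logarithmic factor here.

\textbf{Enlarged Cells.}
Allowing slack around a cell is familiar in geometry, for example in loose octrees~\cite{ulrich2000} and approximate range searching~\cite{arya2000}. We are not aware of an earlier use of such slack to remove the nesting from the structures above.

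\subsection{Overview of Our Proof}

The proof has two steps.

\textbf{First, a pivot only rearranges five pieces of a list.}
We list the nodes so that both sides of every tree edge are cyclically consecutive. A pivot cuts the list into at most five pieces and permutes them. All adjusted costs from one given piece to another change by the same amount, so comparisons among them remain valid. We therefore store edges and evaluate their adjusted costs on demand, which makes lazy propagation unnecessary.

\textbf{Second, each scale is repaired by redividing the list near the cuts.}
Every block has a margin proportional to its scale, and a stored edge may have its endpoints in the margins. This has two effects. A table can be computed from the next finer one even though their block boundaries do not line up. Also, once we discard the blocks whose margins are cut, the holes are long enough to be refilled directly. No block is ever too short or too long, so there is nothing to rebalance.

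\medskip
Section~\ref{sec:pre} fixes the notation and describes the list. Section~\ref{sec:structure} presents the tables, and Section~\ref{sec:simplex} deduces the main theorem. Appendix~\ref{app:complexity} adds up the space and time. Appendix~\ref{app:other} covers further operations that the main theorem does not need.

\section{Preliminaries}
\label{sec:pre}

\subsection{Optimal Transport}

We use the formulation of~\cite{xu2023}. Given weights $w\in\mathbb R^V$ that sum to zero, the problem is
\begin{equation*}
\min_{X\ge 0}\ \sum_{u,v\in V}c_{uv}x_{uv}
\quad\text{subject to}\quad
\sum_{v\in V}x_{uv}-\sum_{v\in V}x_{vu}=w_u\quad\forall u\in V,
\end{equation*}
where $c_{uv}=+\infty$ unless $(u,v)\in A\times B$. A \emph{basis} is a set of finite-cost variables whose edges form a spanning tree $T$ of $V$ when directions are ignored. The dual variables $\pi\in\mathbb R^V$ are chosen so that the \emph{adjusted cost}
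\begin{equation}
\label{eqn:adjusted}
c^\pi_{uv}\triangleq c_{uv}+\pi_v-\pi_u
\end{equation}
is zero for every basic variable $x_{uv}$. As usual, an array access, an arithmetic operation, a comparison, or a lookup of $c_{uv}$ takes $O(1)$ time.

\subsection{Tours of a Tree}

An \emph{interval} of a list is a set of consecutive elements. A \emph{cyclic interval} may also wrap around from the end of the list to its beginning. The complement of a cyclic interval is again a cyclic interval.

\begin{definition}
A \textbf{tour} of $T$ is a list $\sigma$ containing each node once, such that for every edge $e$ of $T$ both components of $T-e$ are cyclic intervals of $\sigma$.
\end{definition}

Any depth-first preorder is a tour, because each subtree is an interval of it.

\begin{lemma}
\label{lem:tour}
Let $\sigma$ be a tour of $T$, let $V_1,V_2$ be the components of $T-f$ for an edge $f$, and let $i\in V_1$ and $j\in V_2$. Let $\sigma'$ list $V_1$ starting from $i$ and then $V_2$ starting from $j$, each in the cyclic order of $\sigma$. Then $\sigma'$ is a tour of $T'=T-f+\{i,j\}$. It is obtained by cutting $\sigma$ into at most five intervals, each inside $V_1$ or $V_2$, and permuting them.
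\end{lemma}

\begin{proof}
Cut $\sigma$ before $i$, before $j$, and at the at most two places where it passes between $V_1$ and $V_2$. This gives the required intervals.

The components of $T'-\{i,j\}$ are $V_1$ and $V_2$, which are intervals of $\sigma'$. Any other edge $e$ of $T'$ lies within one of them, say $V_1$. Let $S\subseteq V_1$ be the component of $T'-e$ that avoids $i$. Either $S$ or $S\cup V_2$ is a component of $T-e$. Hence $S$ is a cyclic interval of the list obtained from $\sigma$ by deleting $V_2$. When that list is rotated to start at $i\notin S$, the set $S$ becomes an ordinary interval. So $S$ is an interval of $\sigma'$, and its complement is a cyclic interval.
\qed
\end{proof}

\section{Loose Block Tables}
\label{sec:structure}

This section involves no trees or flows. Let $\sigma$ be a list of the $n$ elements of $V$. Suppose every pair $e\in V\times V$ has a \emph{key} $D(e)$ from a totally ordered set, and that keys can be evaluated and compared in $O(1)$ time. We support two operations.

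\begin{itemize}
\item \textbf{Query.} Return a pair with the smallest key.
\item \textbf{Update with $k$ pieces.} Cut $\sigma$ into $k$ given intervals, called \emph{pieces}, and concatenate them in a given order to form $\sigma'$. At the same time, replace $D$ by a key function $D'$ such that, for all pieces $P,Q$ (possibly equal),
\begin{equation}
\label{eqn:order}
D(e)\le D(e')\iff D'(e)\le D'(e')\qquad\forall e,e'\in P\times Q.
\end{equation}
\end{itemize}

The structure will take $O(n^2)$ space and construction time, $O(1)$ time per query, and $O(kn)$ time per update.

\subsection{The Overall Structure}

A \emph{scale} is a power of two $r$ with $1\le r\le n$.

\begin{definition}
\label{dfn:tables}
\textbf{Loose block tables} for $(\sigma,D)$ consist of the following at each scale $r$.
\begin{itemize}
\item A partition of $\sigma$ into intervals, called \textbf{blocks}, with lengths in $[r,2r)$. For a block $I$, let $I^+$ be the set of elements at most $2r$ positions away from some element of $I$.
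\item For each ordered pair of blocks $I,J$ (possibly equal), a \textbf{witness}: a pair
\begin{equation}
\label{eqn:witness}
M_r(I,J)\in I^+\times J^+
\quad\text{with}\quad
D\bigl(M_r(I,J)\bigr)\le D(e)\quad\forall e\in I\times J.
\end{equation}
\end{itemize}
\end{definition}

The partitions at different scales need not refine one another. At scale $1$ the blocks are singletons, and we use $M_1(\{u\},\{v\})=(u,v)$ without storing it. At the largest scale we have $n<2r$, so $V$ is the only block. Its witness is an exact global minimum and answers the query.

\begin{lemma}
\label{lem:witness}
Let $I,J$ be blocks at scale $r\ge2$. Consider the witnesses $M_{r/2}(K,L)$, where $K$ and $L$ range over the blocks at scale $r/2$ that meet $I$ and $J$, respectively. There are at most $25$ of them, and any one with the smallest key is a witness for $I,J$.
\end{lemma}

\begin{proof}
Each $K$ has at least $r/2$ elements and $|I|<2r$. So at most three of these blocks lie inside $I$, and at most five meet it. The same holds for $J$.

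The products $K\times L$ cover $I\times J$, which gives the inequality in~\eqref{eqn:witness}. Each $K$ meets $I$ and has fewer than $r$ elements, and $K^+$ extends it by at most $r$ positions on each side. Hence $K^+\subseteq I^+$, and likewise $L^+\subseteq J^+$. So the chosen pair lies in $I^+\times J^+$.
\qed
\end{proof}

\subsection{The Update Operation}

Algorithm~\ref{alg:update} keeps the blocks that lie well inside a piece and redivides the rest of the list. A \emph{gap} is a maximal nonempty interval of $\sigma'$ that is disjoint from the kept blocks of the current scale.

\begin{algorithm}[htbp]
\caption{Update}
\label{alg:update}
\begin{algorithmic}[1]
\Require Loose block tables for $(\sigma,D)$, the $k$ pieces, and $(\sigma',D')$
\Ensure Loose block tables for $(\sigma',D')$
\For{each scale $r=2,4,8,\dots$ in increasing order}
\State Keep each old block that lies in one piece and has at least $2r$ elements of that piece on each side.
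\State Divide each gap into new blocks of length $r$, the last block absorbing the remainder.\label{line:divide}
\State For each pair of blocks of which at least one is new, compute a witness by Lemma~\ref{lem:witness}, using $D'$.\label{line:witness}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:update}
Algorithm~\ref{alg:update} produces loose block tables for $(\sigma',D')$ and creates at most $8k$ new blocks at each scale.
\end{lemma}

\begin{proof}
Fix a scale $r\ge 2$, and assume by induction that scale $r/2$ is already correct.

\emph{Block lengths.} An old block between two kept blocks of the same piece is also kept. So a piece with a kept block consists of a prefix, a run of kept blocks, and a suffix, where the prefix and the suffix each have at least $2r$ elements. A gap that borders a kept block contains such a prefix or suffix. Any other gap is the whole list. Hence every gap has at least $r$ elements, and line~\ref{line:divide} produces lengths in $[r,2r)$.

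\emph{Witnesses.} Let $I\subseteq P$ and $J\subseteq Q$ be kept blocks in pieces $P$ and $Q$. Then $I^+\subseteq P$ and $J^+\subseteq Q$, and these two sets are the same in $\sigma$ and $\sigma'$. All pairs compared in~\eqref{eqn:witness} lie in $P\times Q$, so by~\eqref{eqn:order} the old witness remains valid. Line~\ref{line:witness} supplies all other witnesses.

\emph{Number of new blocks.} Old blocks have fewer than $2r$ elements. So an element with at least $4r$ elements of its piece on each side lies in a kept block. The gaps therefore contain at most $8r$ elements of each piece, and every new block uses at least $r$ of these at most $8kr$ elements.
\qed
\end{proof}

Scale $r$ has at most $n/r$ blocks, so an update computes at most
\begin{equation}
\label{eqn:sum}
\sum_{r=2,4,8,\dots}2\cdot 8k\cdot\frac nr\ \le\ 16kn
\end{equation}
witnesses. The remaining work consists of a few scans, listed in Appendix~\ref{app:complexity}.

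\section{The Dynamic Network Simplex Method}
\label{sec:simplex}

\subsection{The Maintained Information}

We store the basis tree $T$ with the flows on its $n-1$ edges, the array $\pi$, a tour $\sigma$ of $T$, and loose block tables for $\sigma$ with keys $D(u,v)=c^\pi_{uv}$. The adjusted costs are not stored. Each is evaluated from~\eqref{eqn:adjusted} in $O(1)$ time when needed.

Given an initial basic feasible solution, one depth-first search yields $\pi$ and $\sigma$. The tables are then built once, in $O(n^2)$ time.

\subsection{The Details of an Iteration}
\label{sec:iteration}

An iteration has the three usual steps, followed by one update.

\begin{enumerate}
\item \textbf{Select the entering variable.} A query returns a pair $(i,j)$ with the smallest adjusted cost $t=c^\pi_{ij}$. If $t\ge0$, the current solution is optimal.

\item \textbf{Update the primal solution.} Find the path between $i$ and $j$ in $T$ by depth-first search. Push flow around the cycle that $(i,j)$ closes with this path, until an oppositely directed edge $f$ has zero flow. Ties may be broken by any rule that runs in $O(n)$ time. Replace $f$ by $(i,j)$ in the basis.

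\item \textbf{Update the dual solution.} Since $f$ lies on that path, removing it from the old tree leaves components $V_1\ni i$ and $V_2\ni j$. Add $t$ to $\pi_u$ for every $u\in V_1$. By~\eqref{eqn:adjusted}, the adjusted costs change by
\begin{equation}
\label{eqn:shift}
-t\ \text{ on }V_1\times V_2,\qquad +t\ \text{ on }V_2\times V_1,\qquad 0\ \text{ elsewhere}.
\end{equation}
In particular, they are zero on the new basis.

\item \textbf{Update the tour and the tables.} Lemma~\ref{lem:tour} gives a tour $\sigma'$ of the new tree, made of at most five pieces of $\sigma$, each inside $V_1$ or $V_2$. By~\eqref{eqn:shift}, all keys in a product of two pieces change by the same finite constant, with infinite keys staying infinite. So~\eqref{eqn:order} holds, and we run Algorithm~\ref{alg:update} with $k\le5$.
\end{enumerate}

Step~1 takes $O(1)$ time. Steps~2 and~3 and the construction of $\sigma'$ traverse the tree and the list a constant number of times. The update takes $O(n)$ time by Theorem~\ref{thm:complexity} in Appendix~\ref{app:complexity}. All the maintained information is then valid for the next iteration. This proves the main theorem.

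\begin{theorem}
\label{thm:main}
After $O(n^2)$ preprocessing and with $O(n^2)$ space, every iteration of the network simplex method on $n=|V|$ nodes can be performed deterministically in $O(n)$ worst-case time. The entering variable, one with the smallest adjusted cost, is found in $O(1)$ time.
\end{theorem}

\section{Conclusion and Future Work}

Linear-time simplex iterations follow from one relaxation: the edge stored for two blocks may have its endpoints slightly outside them. The partitions at different scales can then be repaired separately, and the global minimum is still exact. Like the theorem of~\cite{xu2023}, ours bounds the cost of an iteration and says nothing about the number of iterations. We have not tuned the constants or implemented the method. It remains to be seen whether its plain arrays ease the memory and cache problems reported in~\cite{xu2023}.

\appendix

\section{Space and Time Complexity of Loose Block Tables}
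\label{app:complexity}

\begin{theorem}
\label{thm:complexity}
Loose block tables occupy $O(n^2)$ space and can be built in $O(n^2)$ time. In the worst case, a query takes $O(1)$ time and an update with $k$ pieces takes $O(kn)$ time.
\end{theorem}

\begin{proof}
Store $\sigma$ as an array. At scale $r\ge2$, store the blocks from left to right as ranges of positions, and give them distinct names from $\{1,\dots,\lfloor n/r\rfloor\}$. Store the witnesses, as pairs of nodes, in a square array indexed by names. These arrays have at most $\sum_{r=2,4,\dots}(n/r)^2\le n^2/3$ entries in total. A query reads one entry.

In an update, kept blocks retain their names and new blocks take unused names, so no witness is moved. Writing out $\sigma'$ takes $O(n)$ time. At scale $r$ we make the following scans:
\begin{itemize}
\item one scan of the old blocks per piece, to list the kept blocks in their new order with their new positions;
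\item one scan of this list and one of the names, to divide the gaps and name the new blocks;
\item one simultaneous scan of the blocks at scales $r$ and $r/2$, to record the at most five finer blocks that each block meets.
\end{itemize}
The scans take $O(kn/r)$ time, which sums to $O(kn)$ over all scales. After them, each witness takes $O(1)$ time by Lemma~\ref{lem:witness}, and~\eqref{eqn:sum} bounds the number computed.

To build the tables, run the same procedure with no kept blocks. Each witness is then computed once, for a total of $O(n^2)$ time.
\qed
\end{proof}

\section{Other Operations on Loose Block Tables}
\label{app:other}

The same update also provides the individual operations of~\cite[Section~3]{xu2023}, and the dual iterations used there when weights change. Each takes $O(n)$ worst-case time.

\subsection{Cut, Range Update and Link}

To \emph{cut} an edge, compute the two components $V_1,V_2$ and leave the list and the tables unchanged. Both components are cyclic intervals, so they divide $\sigma$ into at most three pieces. A \emph{range update} applies the shift~\eqref{eqn:shift} for a given real $t$. We add $t$ to $\pi$ on $V_1$ and run an update with these pieces and $\sigma'=\sigma$. To \emph{link} the components, run an update with the pieces of Lemma~\ref{lem:tour} and $D'=D$.

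\subsection{Insert}

Append the new node to $\sigma$, and run Algorithm~\ref{alg:update} with the old list as one piece and the new node as another. A one-element piece contains no kept block, so the proof of Lemma~\ref{lem:update} does not need that element to occur in the old list. If $n$ becomes a power of two, the new largest scale receives a single new block.

The new list is a tour of the tree obtained by attaching the new node to its predecessor in the list. We are thus in the same state as after cutting that edge, and a link can follow. When insertions are allowed, the arrays are allocated for an upper bound $N$ on the number of nodes. The space is then $O(N^2)$. Only the names up to $\lfloor n/r\rfloor$ are used, so the time per operation remains $O(n)$.

\subsection{Dual Simplex Iteration}

Here the leaving edge is chosen first, by scanning the $n-1$ tree flows. With its two sides suitably named $V_1$ and $V_2$, the entering variable minimizes $c^\pi_{uv}$ over $V_1\times V_2$.

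Let $\chi(u,v)$ be $0$ on $V_1\times V_2$ and $1$ elsewhere. Change the keys to the pairs $(\chi(u,v),c^\pi_{uv})$, ordered lexicographically. This is an update with at most three pieces, because $\chi$ is constant on each product of the pieces of the cut. A query returns the entering variable, and a second update restores the keys. Then push flow around the resulting cycle until the leaving edge has zero flow, exchange the two edges, and finish with Steps~3 and~4 of Section~\ref{sec:iteration}.

\begin{thebibliography}{11}

\bibitem{ahuja1993}
Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory, Algorithms, and Applications. Prentice Hall (1993)

\bibitem{arya2000}
Arya, S., Mount, D.M.: Approximate range searching. Computational Geometry \textbf{17}(3--4), 135--152 (2000)

\bibitem{eppstein2000}
Eppstein, D.: Clustering for faster network simplex pivots. Networks \textbf{35}(3), 173--180 (2000). Preliminary version in SODA 1994, pp.~160--166

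\bibitem{frederickson1985}
Frederickson, G.N.: Data structures for on-line updating of minimum spanning trees, with applications. SIAM Journal on Computing \textbf{14}(4), 781--798 (1985)

\bibitem{frederickson1997}
Frederickson, G.N.: Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. SIAM Journal on Computing \textbf{26}(2), 484--538 (1997)

\bibitem{henzinger1999}
Henzinger, M.R., King, V.: Randomized fully dynamic graph algorithms with polylogarithmic time per operation. Journal of the ACM \textbf{46}(4), 502--516 (1999)

\bibitem{kejlberg2016}
Kejlberg-Rasmussen, C., Kopelowitz, T., Pettie, S., Thorup, M.: Faster worst case deterministic dynamic connectivity. In: ESA (2016). arXiv:1507.05944

\bibitem{kopelowitz2018}
Kopelowitz, T., Porat, E., Rosenmutter, Y.: Improved worst-case deterministic parallel dynamic minimum spanning forest. In: SPAA (2018). arXiv:1805.06151

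\bibitem{tarjan1997}
Tarjan, R.E.: Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. Mathematical Programming \textbf{78}, 169--177 (1997)

\bibitem{ulrich2000}
Ulrich, T.: Loose octrees. In: DeLoura, M. (ed.) Game Programming Gems. Charles River Media (2000)

\bibitem{xu2023}
Xu, X., Ding, H.: A novel skip orthogonal list for dynamic optimal transport problem. arXiv:2310.18446 (2023)

\end{thebibliography}

\end{document}
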